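# Kernelized Elastic Net Regularization: Exact Stability Rates and the Price of Sparseness

Claude

*Autonomous unpublished manuscript*

**Kernelized elastic net regularization (KENReg) fits a combination of kernel functions centered at the $m$ training inputs under the penalty $\lambda_1\|\alpha\|_1+\lambda_2\|\alpha\|_2^2$. Feng, Lv, Hang, and Suykens (2016) state a uniform stability bound for it that is $O(1/\lambda_2)$ for fixed $\lambda_1$. But replacing an observation also replaces an element of the dictionary, and this letter asks what that costs. First, we determine the worst-case uniform stability up to absolute constants, over all bounded kernels and over Mercer kernels. For small fixed $\lambda_1$, it tends to zero exactly when $\lambda_2\gg m^{1/3}$ and $\lambda_2\gg m^{1/5}$, respectively, so the published bound is false. Second, we show that in dimension two or higher the Mercer worst case is attained by the gaussian kernel and by every Matérn kernel, for a topological reason. On an interval, the gaussian kernel needs only $\lambda_2\to\infty$. Finally, we show that for Mercer kernels the loss of stability is caused by the $\ell^1$ term, and that the published bound remains true on average.**

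## 1 Introduction

Kernel methods build a predictor from functions attached to the training inputs. One would like the predictor to use few of these functions and to depend only weakly on each observation. This letter studies how the two aims interact in regression.

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mathcal K:\mathcal X\times\mathcal X\to\mathbb R$ be continuous, and write $\mathcal K_t=\mathcal K(t,\cdot)$. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, learning with a kernelized dictionary fits $f_\alpha=\sum_i\alpha_i\mathcal K_{x_i}$ and penalizes the coefficients directly. The kernel need not be a Mercer kernel, that is, symmetric and positive semidefinite. Such schemes have been studied by Roth (2004), Wu and Zhou (2008), Sun and Wu (2011), and Shi, Huang, Feng, and Suykens (2019), among others.

An $\ell^1$ penalty gives sparse solutions but is prone to instability (Xu, Caramanis, & Mannor, 2012). Following Zou and Hastie (2005), Feng, Yang, Zhao, Lv, and Suykens (2014) therefore proposed

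$$\text{(KENReg)}\quad \alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\frac1m\sum_{j=1}^m\big(y_j-f_\alpha(x_j)\big)^2+\lambda_1\|\alpha\|_1+\lambda_2\|\alpha\|_2^2, \tag{1.1}$$

with output $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$. Its uniform stability (Bousquet & Elisseeff, 2002) is

$$\beta_{\mathcal K}=\sup\big|(y-f_{\mathbf z}(x))^2-(y-f_{\mathbf z'}(x))^2\big|,$$

where the supremum is over all test pairs $(x,y)$ and all samples $\mathbf z,\mathbf z'$ that differ in one observation. For kernels and responses bounded by one, fact 1 of Feng et al. (2016) asserts that

$$\beta_{\mathcal K}\le \frac{8}{\lambda_2}\Big(1+\min\big\{2/\lambda_1,\ 2\sqrt{m/\lambda_2}\big\}\Big)^2. \tag{1.2}$$

The bound is attributed there to the report of Feng et al. (2014). We refer only to the published statement.

**1.1 Objectives of the Letter.** An observation enters equation 1.1 twice, as a term of the empirical risk and as an element of the dictionary. We ask how much stability is lost through the second role.

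First, we seek the exact order of $\beta_{\mathcal K}$. For a fixed dictionary, the setting of De Mol, De Vito, and Rosasco (2009), stability follows from the strong convexity argument of Bousquet and Elisseeff (2002). Cortes, Mohri, and Talwalkar (2010) bound the effect of perturbing the kernel matrix in support vector machines and kernel ridge regression. Chakraborty, Luo, and Barber (2026) study the accuracy attainable under a stability constraint. None of these works determines the stability of KENReg, for which we know of no earlier lower bound.

Next, we ask which kernels are responsible for the worst case. The answer involves a maximum principle that appears in Song, Zhang, and Hickernell (2013) and the obstruction to multivariate interpolation found by Mairhuber (1956).

Finally, we reconsider the relation of stability to sparseness and generalization.

Section 2 states the worst-case rates, and section 3 develops the upper bounds. Section 4 treats individual kernels, section 5 draws consequences, and section 6 concludes. Proofs not given in the text are in the appendix.

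## 2 Preliminaries and Main Results on Uniform Stability

**2.1 Difficulties in Stability Analysis and Proposed Method.** Each coefficient of KENReg is at most $1/\lambda_2$ in absolute value, so deleting a dictionary element seems harmless. The other coefficients, however, are then refitted. They may compensate with a combination that is small on most of the sample and large elsewhere.

To isolate this effect, suppose by symmetry that $\mathbf z$ and $\mathbf z'$ differ in the last observation. Let $g_{\mathbf z}$ be the output of equation 1.1 under the constraint $\alpha_m=0$. Then $f_{\mathbf z}$ and $g_{\mathbf z}$ use the same data, while $g_{\mathbf z}$ and $g_{\mathbf z'}$ use the same dictionary.

**2.2 Notation and Optimality Conditions.** Throughout, $0\le\lambda_1\le1$ and $0<\lambda_2\le m$. We write $\wedge$ and $\vee$ for minimum and maximum, and set

$$\mu=\frac{\lambda_2}{m},\qquad \tau=\frac{\lambda_1}{2},\qquad L=\begin{cases}\mu^{-1/2}&\text{in the general case},\\ \mu^{-1/4}&\text{in the Mercer case},\end{cases}\qquad R=\frac1{\lambda_1}\wedge L.$$

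Thus $1\le R\le L$. In the Mercer case, $\|\cdot\|_{\mathcal K}$ is the norm of the reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$, and we also set

$$a=\frac{(\lambda_1+\sqrt\mu)^{1/2}}{\lambda_2},\qquad \theta=\mu^{1/4}\vee\Big(1\wedge\frac{\lambda_1}{a}\Big)^{1/3}.$$

Let $\langle f,g\rangle_m=\frac1m\sum_jf(x_j)g(x_j)$, with norm $\|\cdot\|_m$. A vector $\alpha$ has residuals $r_j=y_j-f_\alpha(x_j)$ and correlation function $\eta(t)=\frac1m\sum_jr_j\mathcal K(t,x_j)$. It is the unique solution of equation 1.1 if and only if

$$\eta(x_i)=\lambda_2\alpha_i+\tau s_i,\qquad s_i\in\partial|\alpha_i|,\qquad i=1,\dots,m. \tag{2.1}$$

The conditions with $i<m$ characterize $g_{\mathbf z}$. Equation 2.1 says that $\lambda_2\alpha_i$ is the soft thresholding of $\eta(x_i)$ at level $\tau$, so repeated inputs receive equal coefficients. We call the sum of these coefficients the *weight* of that input.

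**2.3 Assumptions and Stability Rates.** The following assumption is in force throughout.

**Assumption 1** (Boundedness Assumption). The kernel satisfies $|\mathcal K|\le1$, and all responses lie in $[-1,1]$.

In the next two theorems, $c_0>0$ and the constants implied by $\asymp$ are absolute. The suprema range over the input space as well as the kernel.

**Theorem 1.** *Let $0\le\lambda_1\le c_0$ and $1\le\lambda_2\le c_0m$. With $L=\mu^{-1/2}$,*

$$\sup_{\mathcal K}\beta_{\mathcal K}\asymp R\Big(R\wedge\frac{L}{\lambda_2}\Big).$$

*The lower bound holds already for symmetric kernels.*

**Theorem 2.** *In the same range, with $L=\mu^{-1/4}$,*

$$\sup_{\mathcal K\ \mathrm{Mercer}}\beta_{\mathcal K}\asymp R\,(R\wedge La\theta).$$

*The lower bound holds already for the linear kernel on the unit ball of $\mathbb R^4$.*

Substituting three choices of $\lambda_1$ gives explicit rates.

**Corollary 1.** *For $1\le\lambda_2\le c_0m$, the worst-case uniform stability has the following orders. The constants in the last row depend on $\lambda_1$.*

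| Choice of $\lambda_1$ | All kernels | Mercer kernels |
|---|---|---|
| $\lambda_1=0$ | $m\lambda_2^{-2}$ | $\lambda_2^{-1}$ |
| $\lambda_1=\lambda_2/m$ | $m\lambda_2^{-2}$ | $\lambda_2^{-2/3}\wedge m^{1/4}\lambda_2^{-5/4}$ |
| $\lambda_1\in(0,c_0]$ fixed | $1\wedge m^{1/2}\lambda_2^{-3/2}$ | $1\wedge m^{1/4}\lambda_2^{-5/4}$ |

Theorems 1 and 2 are proved in the appendix. We add three remarks:

- The rate in theorem 1 exceeds the right side of equation 1.2 by a factor of order $\lambda_2\wedge(1\vee\lambda_1\sqrt{m/\lambda_2})$. Equation 1.2 therefore fails, even with a larger constant, whenever this factor is unbounded.
- The second row is the tuning used in corollary 1 of Feng et al. (2016), and there equation 1.2 has the correct order for general kernels. For Mercer kernels, theorem 2 weakens the requirement $\lambda_2\gg\sqrt m$ to $\lambda_2\to\infty$.
- Our extremal samples have repeated inputs. Since $f_{\mathbf z}$ is continuous in $\mathbf z$, the inputs can be made distinct whenever $\mathcal X$ has no isolated points.

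## 3 Stability Analysis

**3.1 Decomposing the Perturbation into Dictionary and Data Terms.** We have $\|f_{\mathbf z}-f_{\mathbf z'}\|_\infty\le\mathbf T_1+\mathbf T_2+\mathbf T_3$, where

$$\mathbf T_1=\|f_{\mathbf z}-g_{\mathbf z}\|_\infty,\qquad \mathbf T_2=\|g_{\mathbf z}-g_{\mathbf z'}\|_\infty,\qquad \mathbf T_3=\|g_{\mathbf z'}-f_{\mathbf z'}\|_\infty.$$

We call $\mathbf T_2$ the data term and $\mathbf T_1,\mathbf T_3$ the dictionary terms. Bounds on $\mathbf T_1$ apply to $\mathbf T_3$ with $\mathbf z'$ in place of $\mathbf z$. Define $E(\delta)=\|f_\delta\|_m^2+\lambda_2\|\delta\|_2^2$.

**Lemma 1.**

*(i) For every $\delta\in\mathbb R^m$, $\|f_\delta\|_\infty^2\le L^2E(\delta)$. If $\delta_m=0$, the term $f_\delta(x_m)^2/m$ may be omitted from $E(\delta)$.*

*(ii) The coefficients of both $f_{\mathbf z}$ and $g_{\mathbf z}$ satisfy $\|r\|_m\le1$, $\lambda_1\|\alpha\|_1\le1$, $E(\alpha)\le1$, and $\|f_\alpha\|_\infty\le R$.*

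*(iii) For every $i$, $|\alpha_{\mathbf z,i}|\le1/\lambda_2$. In the Mercer case, also $|\alpha_{\mathbf z,i}|\le a$.*

**Proof.** For (i), the general case follows from $\|f_\delta\|_\infty^2\le m\|\delta\|_2^2$. In the Mercer case,

$$\|f_\delta\|_\infty^2\le\|f_\delta\|_{\mathcal K}^2=\sum_i\delta_if_\delta(x_i)\le\frac1{2\sqrt\mu}\sum_{i:\,\delta_i\ne0}\Big(\lambda_2\delta_i^2+\frac{f_\delta(x_i)^2}{m}\Big).$$

For (ii), comparison with $\alpha=0$ gives the first two bounds. Multiplying equation 2.1 by $\alpha_i$ and summing gives $E(\alpha)\le\langle y,f_\alpha\rangle_m\le E(\alpha)^{1/2}$. The last bound follows from (i) and $\|f_\alpha\|_\infty\le\|\alpha\|_1$.

For (iii), note that $\lambda_2|\alpha_i|\le\|\eta\|_\infty\le1$. In the Mercer case,

$$\|\eta\|_\infty^2\le\|\eta\|_{\mathcal K}^2=\langle r,\eta\rangle_m\le\|\eta\|_m\le\tau+\frac{\lambda_2\|\alpha\|_2}{\sqrt m}\le\tau+\sqrt\mu.\qquad\square$$

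Since $\sup_{|y|\le1}|(y-u)^2-(y-v)^2|=|u-v|(2+|u+v|)$, lemma 1 gives

$$2\Delta\le\beta_{\mathcal K}\le4R\Delta,\qquad\text{where }\ \Delta:=\sup_{\mathbf z,\mathbf z'}\|f_{\mathbf z}-f_{\mathbf z'}\|_\infty\le2R. \tag{3.1}$$

**3.2 Bounding the Data Term $\mathbf T_2$.** Here the classical convexity argument applies.

**Proposition 1.** $\mathbf T_2\le4RL^2/m$.

**Proof.** Write $g_{\mathbf z}-g_{\mathbf z'}=f_\delta$ with $\delta_m=0$. Subtract the two optimality conditions, multiply by $\delta_i$, and sum. The subdifferential is monotone, so

$$\frac1m\sum_{j<m}f_\delta(x_j)^2+\lambda_2\|\delta\|_2^2\le\frac{r_mf_\delta(x_m)-r'_mf_\delta(x'_m)}m\le\frac{4R}{m}\mathbf T_2.$$

By lemma 1(i), the left side is at least $\mathbf T_2^2/L^2$. $\square$

In the general case, this term contributes $O(R^2/\lambda_2)$ to $\beta_{\mathcal K}$, which is the order in equation 1.2. The discrepancy comes entirely from the dictionary terms.

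**3.3 Bounding the Dictionary Terms $\mathbf T_1$ and $\mathbf T_3$.** Write $f_{\mathbf z}-g_{\mathbf z}=F+f_\delta$, where $F=\alpha_{\mathbf z,m}\mathcal K_{x_m}$ and $\delta_m=0$. Subtracting the optimality conditions gives, for $i<m$,

$$\lambda_2\delta_i+\tau\sigma_i=-\langle F+f_\delta,\mathcal K_{x_i}\rangle_m,\qquad |\sigma_i|\le2,\quad\sigma_i\delta_i\ge0. \tag{3.2}$$

**Proposition 2.** $\mathbf T_1\le2L|\alpha_{\mathbf z,m}|$.

**Proof.** Multiplying equation 3.2 by $\delta_i$ and summing gives $E(\delta)\le|\alpha_{\mathbf z,m}|E(\delta)^{1/2}$. Lemma 1(i) then yields $\mathbf T_1\le(1+L)|\alpha_{\mathbf z,m}|$. $\square$

Propositions 1 and 2 combine to

$$\|f_{\mathbf z}-f_{\mathbf z'}\|_\infty\le2L\big(|\alpha_{\mathbf z,m}|+|\alpha_{\mathbf z',m}|\big)+\frac{4RL^2}{m}. \tag{3.3}$$

For Mercer kernels, the amplification factor $L$ can be replaced by $L\theta$, which equals one when $\lambda_1=0$.

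**Proposition 3.** *In the Mercer case with $\lambda_2\ge1$, $\mathbf T_1\le4La\theta$.*

**3.4 Bounding the Dictionary Terms by Interpolation Errors: A By-Product.** Take centers $t_1,\dots,t_n$ and nodes $p_1,\dots,p_n$ in $\mathcal X$ such that $(\mathcal K(t_i,p_j))$ is invertible. Let $I\mathcal K_t$ be the combination of the $\mathcal K_{t_i}$ that agrees with $\mathcal K_t$ at the nodes. Define

$$\Gamma(\mathcal K)=\sup\|\mathcal K_t-I\mathcal K_t\|_\infty,$$

where the supremum is over all $n\ge0$, all such centers and nodes, and all $t\in\mathcal X$.

**Proposition 4.** *If $\Gamma(\mathcal K)<\infty$, then $\mathbf T_1\le\Gamma(\mathcal K)|\alpha_{\mathbf z,m}|$.*

**Proof.** We use a theorem going back to Jacobi (see Ben-Tal & Teboulle, 1990): the least squares solution of a linear system of full column rank is a convex combination of the solutions of its nonsingular square subsystems.

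Let $J=\{i:\delta_i\ne0\}$. For $i\in J$, the left side of equation 3.2 equals $d_i\delta_i/m$ for some $d_i>0$. Hence $\delta_J$ satisfies the normal equations of the system

$$\sum_{i\in J}\delta_i\mathcal K(x_i,x_j)=-F(x_j)\quad(j\le m),\qquad\sqrt{d_i}\,\delta_i=0\quad(i\in J).$$

A nonsingular square subsystem sets some coefficients to zero and uses the others to interpolate $-F$. So $F+f_\delta$ is $\alpha_{\mathbf z,m}$ times a convex combination of interpolation errors of $\mathcal K_{x_m}$. $\square$

## 4 Stability of Individual Kernels

In this section, $\mathcal X$ is a compact convex set with nonempty interior, and $\mathcal K$ is a strictly positive-definite Mercer kernel. We fix $\lambda_1\in(0,\lambda_0]$ and let $m\ge m_0$, where $\lambda_0>0$ and $m_0$ depend only on $\mathcal K$ and $\mathcal X$. The results hold for all $0<\lambda_2\le m$, with constants depending on $\mathcal K$, $\mathcal X$, and $\lambda_1$.

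**Definition 1.** *The kernel satisfies the maximum principle if every finite combination $\sum_{p\in P}c_p\mathcal K_p$ attains its maximum modulus at a point of $P$.*

Equivalently, kernel interpolation has Lebesgue constant at most one. Song et al. (2013) use this condition to obtain a representer theorem for $\ell^1$ regularization.

**Assumption 2** (Unique Continuation Assumption). No nonzero finite combination of the functions $\mathcal K_t$ vanishes on a nonempty open subset of $\mathcal X$.

**Theorem 3.**

*(i) If the maximum principle holds, then $\beta_{\mathcal K}\lesssim m^{-1/4}\lambda_2^{-3/4}$.*

*(ii) If it fails, then $\beta_{\mathcal K}\gtrsim1\wedge\lambda_2^{-1}$.*

*(iii) If it fails, $d\ge2$, and assumption 2 holds, then*

$$\beta_{\mathcal K}\asymp1\wedge m^{1/4}\lambda_2^{-5/4}.$$

**Theorem 4.** *For the gaussian kernel of any fixed bandwidth on an interval, $\beta_{\mathcal K}\asymp1\wedge\lambda_2^{-1}$.*

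The Laplace kernel $e^{-|x-t|}$ on an interval falls under part (i), because its combinations satisfy $f''=f$ between the centers and decay outside them. Part (iii) is verified through the next proposition.

**Proposition 5.** *Let $\mathcal K(t,x)=\phi(\|x-t\|_2)$, where $\phi(0)=1$ and $\phi$ is real analytic on $(0,\infty)$. If $d\ge2$, assumption 2 holds. The maximum principle fails if $1-\phi(u)=o(u)$ as $u\to0$. It also fails if $d\ge2$ and $1-\phi(u)\sim cu^\gamma$ with $c>0$ and $0<\gamma\le1$.*

Thus, for $d\ge2$, part (iii) covers the gaussian kernel, the inverse multiquadrics, and all Matérn kernels, including the Laplace kernel.

**Proof of Theorem 3(i).** Let $t_1,\dots,t_N$ be the distinct inputs, and let $Q$ be the inverse of their Gram matrix. Put $e_{kl}=\operatorname{sign}Q_{kl}$.

Fix $k$, and let $g$ be the combination of the $\mathcal K_{t_l}$, $l\ne k$, with $g(t_l)=-e_{kl}$ for $l\ne k$. Its coefficient at $t_k$ is zero, so $Q_{kk}g(t_k)=\sum_{l\ne k}|Q_{kl}|$. The maximum principle gives $|g(t_k)|\le1$. Hence $d_k:=Q_{kk}-\sum_{l\ne k}|Q_{kl}|\ge0$.

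Let $u_k=\eta(t_k)$, and let $v_k$ be its soft thresholding at level $\tau$. Soft thresholding is odd, nondecreasing, and 1-Lipschitz. As in the contraction property of Dirichlet forms, it follows that

$$v^\top Qu=\sum_{k<l}|Q_{kl}|(u_k+e_{kl}u_l)(v_k+e_{kl}v_l)+\sum_kd_ku_kv_k\ \ge\ v^\top Qv.$$

By the Cauchy-Schwarz inequality, $v_k^2\le\mathcal K(t_k,t_k)\,v^\top Qv\le v^\top Qv$. Moreover, $Qu$ is the coefficient vector of $\eta$. Lemma 1(ii) therefore gives

$$\max_i(\lambda_2\alpha_{\mathbf z,i})^2\le v^\top Qu=\mu\sum_jr_j\alpha_{\mathbf z,j}\le\frac{2\mu}{\lambda_1^2}.$$

Equations 3.1 and 3.3 now yield $\beta_{\mathcal K}\lesssim\mu^{1/4}/\lambda_2$. $\square$

**Proof of Theorem 3(ii) and (iii).** The upper bound in (iii) follows from equations 3.1 and 3.3 and lemma 1(iii).

Since the maximum principle fails, we can find a finite combination $\psi=\sum_{p\in P_0}\psi_p\mathcal K_p$, closed balls $U\subset\mathcal X\setminus P_0$ and $W\subset\mathcal X$, and $\kappa>0$ such that

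$$|\psi|\le1-\kappa\ \text{ on }P_0\cup U,\qquad\psi\ge1+\kappa\ \text{ on }W.$$

*Step 1: A pair of samples.* Let $P$ consist of $P_0$ and at most two points of $U$. Let $T$ be a fixed finite subset of $\{\psi=1\}$, and let $t\in W$. Put $\epsilon=\mu^{1/4}$ and $n=\lceil\epsilon^2m\rceil$. If $T\ne\emptyset$, assume that $\lambda_2\ge1$ and that $\epsilon$ is below a small constant $\epsilon_0$. Then $n\le2\epsilon^2m$ and $\lambda_2/n\le\epsilon^2$.

The inputs of $\mathbf z$ are:

- $n$ copies of each point of $T$;
- $M=\lfloor(m-1-n|T|)/|P|\rfloor\asymp m$ regular copies of each point of $P$;
- between $1$ and $|P|$ spare copies of a point of $P_0$.

Set $f=\tau\sum_{t'\in T}\mathcal K_{t'}$. Let $\tau'=\tau(1+\lambda_2/n)$ if $T\ne\emptyset$, and $\tau'=\tau$ otherwise. The responses are $y_j=f(x_j)+r_j$, where $r_j=\tau'\psi_pm/M$ on the regular copies of $p\in P_0$ and $r_j=0$ elsewhere. For small $\lambda_0$, these responses and all values of $f$ lie in $[-1,1]$.

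The correlation function of $f$ is $\tau'\psi$. It equals $\tau+\lambda_2\tau/n$ on $T$ and has modulus at most $\tau(1-\kappa/2)$ on $P$. By equation 2.1, $f_{\mathbf z}=f$.

Obtain $\mathbf z'$ by replacing a spare observation with $(t,f(t))$, and put $h=f_{\mathbf z'}-f_{\mathbf z}$. The new correlation function is

$$\eta'(x)=\tau'\psi(x)-\frac1m\sum_jh(x'_j)\mathcal K(x,x'_j). \tag{4.1}$$

We may assume that $\|h\|_\infty\le c_1\tau$ for a small constant $c_1\le\kappa/4$, since otherwise both lower bounds follow from equation 3.1. Then $|\eta'|<\tau$ on $P$ and $\eta'(t)\ge\tau(1+\kappa/2)$. Consequently,

$$h=A\mathcal K_t+\sum_{t'\in T}e_{t'}\mathcal K_{t'},\qquad A\ge\frac{\kappa\tau}{2\lambda_2}. \tag{4.2}$$

The functions in this expansion are linearly independent, and $t$ ranges over a compact set disjoint from $T$. Hence

$$A+\|e\|_2\le C\|h\|_\infty. \tag{4.3}$$

Taking $T=\emptyset$ and $P=P_0$ proves (ii). Part (ii) also gives the lower bound in (iii) when $\lambda_2<1$ or $\epsilon>\epsilon_0$.

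*Step 2: A nearly singular matrix.* Now let $d\ge2$. The level set $\{\psi=1\}$ separates the interior of $\mathcal X$, so it is infinite. Add its points to $T$ one at a time until the matrix $(\mathcal K(t',p))_{p\in P_0,\,t'\in T}$ has a two-dimensional null space. A basis of this space gives combinations $D_1,D_2$ of the $\mathcal K_{t'}$ that vanish on $P_0$.

By assumption 2, $D_1$ and $D_2$ are linearly independent on $U$. So there are $p,p'\in U$ with

$$D_1(p)D_2(p')-D_1(p')D_2(p)\ne0.$$

Following Mairhuber (1956), move $p$ and $p'$ continuously within $U$ until they have changed places, without letting them meet. The determinant changes sign, so it vanishes along the way.

Put $P=P_0\cup\{p,p'\}$ and $H=(\mathcal K(t',x))_{x\in P,\,t'\in T}$. The matrix $H$ is injective exactly when the determinant is nonzero. Along the path, its least singular value therefore takes every value in some interval $[0,\epsilon_0]$. Stop where it equals $\epsilon$, and choose unit vectors $u,v$ with

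$$Hv=\epsilon u,\qquad H^\top u=\epsilon v.$$

By assumption 2, $\sum_{x\in P}u_x\mathcal K_x$ does not vanish identically on $W$. The path and the unit sphere are compact, so there is $c_2>0$, independent of $\epsilon$, such that some $t\in W$ satisfies $|u^\top(\mathcal K_t|_P)|\ge c_2$. Use these $T$, $P$, and $t$ in step 1.

*Step 3: Amplification.* For small $c_1$, equation 4.3 gives $\|e\|_2<\tau$, so the weights on $T$ remain positive. Subtracting the optimality conditions on $T$ and using equation 4.1, we obtain

$$\frac{\lambda_2}{n}e=-\frac MmH^\top(h|_P)+O(\epsilon^2\|h\|_\infty).$$

The remainder accounts for the $O(\epsilon^2m)$ observations that are not regular copies of points of $P$. By equation 4.3, the left side is also $O(\epsilon^2\|h\|_\infty)$. Taking the inner product with $v$ gives

$$|u^\top(h|_P)|\lesssim\epsilon\|h\|_\infty.$$

On the other hand, equation 4.2 gives $u^\top(h|_P)=A\,u^\top(\mathcal K_t|_P)+\epsilon\,v^\top e$. Hence $c_2A\lesssim\epsilon\|h\|_\infty$, and

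$$\|h\|_\infty\gtrsim\frac{\tau}{\epsilon\lambda_2}=\tau\,m^{1/4}\lambda_2^{-5/4}.$$

Equation 3.1 completes the proof. $\square$

**Proof of Theorem 4.** The lower bound follows from theorem 3(ii) and proposition 5. For the upper bound, lemma 1, propositions 1 and 4, and equation 3.1 show that it suffices to prove $\Gamma(\mathcal K)<\infty$.

After an affine change of variable, $\mathcal X=[-\ell,\ell]$ and $\mathcal K(t,x)=e^{-t^2/2}e^{tx}e^{-x^2/2}$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

$$\det(e^{t_ip_j})_{i,j\le n}=\frac{\prod_{i<j}(t_j-t_i)(p_j-p_i)}{\prod_{k=1}^{n-1}k!}\int e^{\operatorname{tr}(\operatorname{diag}(t_i)\,V\operatorname{diag}(p_j)\,V^*)}\,dV,$$

where $dV$ is the Haar probability measure on the $n\times n$ unitary group. The integral lies between $e^{-n\ell^2}$ and $e^{n\ell^2}$.

By the Schur complement formula, $(\mathcal K_t-I\mathcal K_t)(x)$ is the determinant of the kernel matrix with $t$ and $x$ appended, divided by the original determinant. Therefore

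$$|(\mathcal K_t-I\mathcal K_t)(x)|\le\frac{(2\ell)^{2n}}{n!}\,e^{(2n+1)\ell^2},$$

which is bounded in $n$. $\square$

## 5 Consequences for Sparseness and Generalization

**5.1 Sparseness Can Destroy Stability.** Take a gaussian or Matérn kernel in dimension $d\ge2$, and let $\lambda_2\to\infty$ with $\lambda_2=O(m^{1/5})$. If $\lambda_1=0$, corollary 1 gives $\beta_{\mathcal K}\to0$. If $\lambda_1$ is any sufficiently small positive constant, theorem 3 shows that $\beta_{\mathcal K}$ stays bounded away from zero. Adding the $\ell^1$ penalty thus turns a stable method into an unstable one.

The mechanism differs from that of Xu et al. (2012), which rests on ties between identical features. Here the solution is unique, and identical inputs receive identical coefficients. The $\ell^1$ term instead switches off the dictionary elements at the heavily sampled points $P$. A perturbation there must then be absorbed by the elements centered in $T$, through a nearly singular system.

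**5.2 Generalization Survives.** Feng et al. (2016) use equation 1.2 to argue that KENReg generalizes. In expectation, that conclusion is correct, because most dictionary elements have small coefficients. Let $\mathcal E$ and $\mathcal E_{\mathbf z}$ denote the expected and empirical least squares risks.

**Proposition 6.** *Let the observations be independent and identically distributed, and obtain $\mathbf z'$ by redrawing the last one. Then*

$$\big|\mathbb E[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})]\big|\le\mathbb E\sup_{x,y}\big|(y-f_{\mathbf z}(x))^2-(y-f_{\mathbf z'}(x))^2\big|\le\frac{32R^2L^2}{m}.$$

**Proof.** By exchangeability, as in Bousquet and Elisseeff (2002), the expected gap equals $\mathbb E[(y'_m-f_{\mathbf z}(x'_m))^2-(y'_m-f_{\mathbf z'}(x'_m))^2]$. This gives the first inequality. Exchangeability and lemma 1(ii) also give

$$\mathbb E|\alpha_{\mathbf z,m}|=\frac{\mathbb E\|\alpha_{\mathbf z}\|_1}{m}\le\frac{\lambda_1^{-1}\wedge\mu^{-1/2}}{m}\le\frac{RL}{m}.$$

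Take expectations in equation 3.3 and multiply by $4R$. $\square$

In the general case the bound is $32R^2/\lambda_2$, which is smaller than the right side of equation 1.2. For Mercer kernels it improves to $32R^2/\sqrt{m\lambda_2}$.

## 6 Conclusion

This letter determined how the sample-dependent dictionary affects the uniform stability of KENReg:

- The worst-case order was found over all bounded kernels and over Mercer kernels. For small fixed $\lambda_1$, the thresholds for $\lambda_2$ are $m^{1/3}$ and $m^{1/5}$.
- Gaussian and Matérn kernels attain the Mercer worst case in every dimension $d\ge2$, whereas the gaussian kernel on an interval has rate $1/\lambda_2$.
- For Mercer kernels, the $\ell^1$ term causes the loss of stability. Generalization in expectation is unaffected.

We do not claim that theorem 3(i) is sharp, and we have not classified all kernels on an interval.

## Appendix: Technical Proofs

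**A.1 Proof of Proposition 3.** If $\lambda_1\ge a$, then $\theta=1$, and the claim follows from proposition 2 and lemma 1(iii). Otherwise $\lambda_1\le a\theta^3$. Note also that $1/m\le\mu\le\theta^4\le\theta^2$.

Let $S=\frac1m\sum_{i<m}\mathcal K_{x_i}\otimes\mathcal K_{x_i}$, an operator on $\mathcal H_{\mathcal K}$. Let $F_1$ be the projection of $F$ onto the eigenspaces of $S$ with eigenvalues above $\theta^2$, and put $F_2=F-F_1$. Then $F_1=f_\omega$, where $\omega_i=(S^{-1}F_1)(x_i)/m$ for $i<m$ and $\omega_m=0$. Since $\|F\|_{\mathcal K}\le a$, we have $\|\omega\|_2^2\le a^2/(m\theta^2)$. Hence

$$\|\omega\|_1\le\frac a\theta,\qquad\lambda_2\|\omega\|_2^2\le a^2\theta^2,\qquad\|F_2\|_m^2\le a^2\Big(\theta^2+\frac1m\Big)\le2a^2\theta^2.$$

Set $e=\delta+\omega$, so that $F+f_\delta=F_2+f_e$. Multiply equation 3.2 by $e_i$ and sum. Using $\sigma^\top\delta\ge0$, we get

$$E(e)\le\lambda_2\,\omega^\top e-\langle F_2,f_e\rangle_m+\lambda_1\|\omega\|_1\le\sqrt3\,a\theta\,E(e)^{1/2}+a^2\theta^2.$$

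Thus $E(e)^{1/2}\le3a\theta$. By lemma 1(i), $\mathbf T_1\le a+3La\theta\le4La\theta$. $\square$

**A.2 Proof of Theorem 1.** Equation 3.3 and lemma 1(iii) give $\Delta\le8L/\lambda_2$, so the upper bound follows from equation 3.1.

For the lower bound, let $c$ be a small absolute constant, and take $c_0\le c^6$. Put $\epsilon=1/L=\sqrt\mu$, $M=\lceil m/5\rceil$, and $q=M/m$. Since $m\ge1/c_0$, we have $q\in[1/5,1/4]$ and $4M<m$. Define

$$\Sigma=cR,\qquad A=c\Big(\frac1{\lambda_2}\wedge\epsilon R\Big),\qquad D=-\frac{2q^2}{1+2q^2}\,\frac A\epsilon,$$

$$\xi=\frac{2\tau}{q}+\frac{\mu\Sigma}{q^2},\qquad\zeta=\frac{2(\tau+\lambda_2A)}{q}+2(A+\epsilon D).$$

Then $|D|<\Sigma$, and $\xi$, $\zeta$, $\xi\Sigma$, and $\zeta A$ are all $O(c)$.

Let $\mathcal X=\{p_1,p_2,t_+,t_-,t,x_+,x_-,o\}$. Define a symmetric kernel whose only nonzero values, up to symmetry, are

$$\mathcal K(t_\pm,p_1)=\xi,\quad\mathcal K(t_\pm,p_2)=\pm\epsilon,\quad\mathcal K(t,p_1)=\zeta,\quad\mathcal K(t,p_2)=\mathcal K(t_+,x_+)=\mathcal K(t_-,x_-)=1.$$

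The sample $\mathbf z$ has $M$ copies of each of $p_1,p_2,t_+,t_-$ and one copy of $t$. Its other inputs equal $o$. The response is $\frac12+\xi\Sigma+\zeta A$ at $p_1$ and zero elsewhere. Assumption 1 holds for small $c$.

Give $t_\pm$ the weights $(\Sigma\pm D)/2$, give $t$ the weight $A$, and set the other weights to zero. The residual is $\frac12$ at $p_1$, $-(A+\epsilon D)$ at $p_2$, and zero elsewhere. Hence $\eta$ vanishes at $p_1$, $p_2$, and $o$, while

$$\eta(t_\pm)=\tau+\frac{\lambda_2(\Sigma\pm D)}{2M},\qquad\eta(t)=\tau+\lambda_2A.$$

By equation 2.1, these weights define $f_{\mathbf z}$. In particular, $f_{\mathbf z}(x_+)^2-f_{\mathbf z}(x_-)^2=\Sigma D$.

Obtain $\mathbf z'$ by replacing $t$ with $o$. If the copies of $p_2$ were also replaced with $o$, then $t_+$ and $t_-$ would have equal weights and equal residuals by symmetry. Restoring $p_2$ with weight zero gives it residual zero and correlation zero, so equation 2.1 still holds. Hence $f_{\mathbf z'}(x_+)=f_{\mathbf z'}(x_-)$. Testing at $(x_\pm,0)$ gives

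$$\beta_{\mathcal K}\ge\tfrac12\Sigma|D|\asymp R\,(R\wedge L/\lambda_2).\qquad\square$$

**A.3 Proof of Theorem 2.** By proposition 1, $\mathbf T_2\le4L^3/m=4\mu^{1/4}/\lambda_2\le4La\theta$. Proposition 3 and equation 3.1 then give the upper bound.

For the lower bound, take $\mathcal K(t,x)=t^\top x$. Then $f_\alpha(x)=w^\top x$ and $\eta(x)=v^\top x$, where $w=\sum_i\alpha_ix_i$ and $v=\frac1m\sum_jr_jx_j$. Let $c,c_0,M,q$ be as in section A.2. All constants in $O(\cdot)$ below are independent of $c$. Put

$$\epsilon=\mu^{1/4},\qquad n=\lceil\epsilon^2m\rceil,\qquad\nu=n/m\in[\epsilon^2,2\epsilon^2],\qquad B=(\lambda_1+\epsilon^2)^{1/2},\qquad b=cB.$$

Thus $B=\lambda_2a$, $\epsilon\le B\le1$, and $\lambda_1\le c^3B$. Let $s=\theta/2$ if $\theta>\epsilon$, and $s=0$ otherwise. In both cases, $s\theta^2a\le\lambda_1$.

*The sample.* For parameters $\xi,\zeta\in[-\frac12,\frac12]$, consider the following observations and candidate weights. All remaining observations have input zero and response zero.

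| Input | Copies | Response | Weight |
|---|---|---|---|
| $p_1=(b,0,0,0)$ | $M$ | $y^*$ | $G$ |
| $p_2=(0,s,\epsilon,0)$ | $M$ | $0$ | $0$ |
| $t_\pm=(\xi,0,\pm\frac12,\frac12)$ | $n$ each | $0$ | $(\Sigma\pm D)/2$ |
| $t=(\zeta,\frac12,0,0)$ | $1$ | $0$ | $A$ |

The weights are defined by

$$G=\frac M{\lambda_2}\Big(\frac{b^2}{10}-\tau\Big)_+,\quad\Sigma=c^3R,\quad A=c^4\Big(a\wedge\frac{\epsilon R}{\theta}\Big),\quad D=-\frac{q\epsilon sA}{q\epsilon^2+\nu/2+2\mu/\nu}.$$

We have $|D|\asymp sA/\epsilon$ and $|D|\le sA/\epsilon<\Sigma$. If $G>0$, then $\lambda_1\le\epsilon^2$ and $R=1/\epsilon$. Hence in all cases $Gb=O(c^3R)$ and $Gb^2=O(c^4)$. It follows that

$$w=\big(Gb+\xi\Sigma+\zeta A,\ A/2,\ D/2,\ \Sigma/2\big),\qquad\|w\|_2=O(c^3R).$$

*The optimality conditions.* The response $y^*$ affects only the first coordinate of $v$. Choose it so that $v_1=b/10$. Then equation 2.1 holds at $p_1$ by the definition of $G$.

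The residual at $p_2$ is $-(sA+\epsilon D)/2=O(sA)$, and those at $t_\pm$ and $t$ are $O(c^3R)$. Using $R/m\le\epsilon^2a$ and the definition of $D$, we find

$$v_2=O(c^3\theta^2a),\qquad v_3=-\frac{q\epsilon(sA+\epsilon D)}2-\frac{\nu D}4=\frac{\mu D}{\nu},\qquad v_4=O(c^3\epsilon).$$

Therefore $\eta(p_2)=sv_2+\epsilon v_3=O(c^3s\theta^2a)=O(c^3\lambda_1)$, and equation 2.1 holds at $p_2$ for small $c$.

In view of the identity for $v_3$, the conditions at $t_\pm$ and $t$ reduce to

$$\xi=\frac{10}b\Big(\tau+\frac{\mu\Sigma}{2\nu}-\frac{v_4}2\Big),\qquad\zeta=\frac{10}b\Big(\tau+\lambda_2A-\frac{v_2}2\Big). \tag{A.1}$$

Both right sides are continuous in $(\xi,\zeta)$ and are $O(c^3B/b)=O(c^2)$. Brouwer's fixed point theorem gives a solution in $[-\frac12,\frac12]^2$.

*The response is admissible.* Let $r^*$ be the residual at $p_1$. From $b/10=v_1=qbr^*+O(c^3\epsilon)$, we get $r^*=1/(10q)+O(c^2)$. Equation A.1 gives $b\xi=O(\lambda_1+\epsilon)$, so

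$$bw_1=Gb^2+b\xi\Sigma+b\zeta A=O(c^3).$$

Thus $y^*=r^*+bw_1\in[-1,1]$, and the candidate weights define $f_{\mathbf z}$.

*The neighboring sample.* Obtain $\mathbf z'$ by replacing $t$ with the origin. If $p_2$ were also replaced with the origin, reflection in the third coordinate would show that the solution has $w'_2=w'_3=0$ and $v'_2=v'_3=0$. Restoring $p_2$ with weight zero preserves equation 2.1. Hence $f_{\mathbf z'}(x)=w'^\top x$ with $w'_2=w'_3=0$.

Testing with response zero shows that $\beta_{\mathcal K}$ is at least the operator norm of $ww^\top-w'w'^\top$. The entries $(2,4)$ and $(3,4)$ of this matrix give

$$\beta_{\mathcal K}\ge\tfrac14\Sigma\,(A\vee|D|)\asymp R\,\frac{\theta A}{\epsilon}\asymp R\,(R\wedge La\theta).\qquad\square$$

**A.4 Proof of Proposition 5.** A finite combination of the $\mathcal K_t$ is analytic on $\mathbb R^d$ minus its centers, which is a connected set when $d\ge2$. If it vanishes on an open set, it vanishes identically. This gives assumption 2.

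Translate so that the origin is interior to $\mathcal X$. Suppose that $1-\phi(u)=o(u)$, and let $e$ be a unit vector. As $\delta\to0$, the function $\mathcal K_{\delta e}-\mathcal K_0$ is $o(\delta)$ at its two centers. It has exact order $\delta$ at a fixed point $ue\in\mathcal X$ with $u>0$ and $\phi'(u)\ne0$. So the maximum principle fails.

Now suppose that $d\ge2$ and $1-\phi(u)\sim cu^\gamma$ with $0<\gamma\le1$. Let $\omega_1,\dots,\omega_n$ be the $n$th roots of unity in a coordinate plane, and set

$$\Psi(x)=\frac1n\sum_j\|x-\omega_j\|_2^\gamma-\|x\|_2^\gamma.$$

The mean of $\log|1-\omega|$ over the unit circle is zero, so the mean of $|1-\omega|^\gamma$ exceeds one by Jensen's inequality. For large $n$, it follows that $0<\Psi\le1$ on $\{0,\omega_1,\dots,\omega_n\}$.

Since $\sum_j\omega_j=0$, Taylor's formula shows that $\Psi(x)\to0$ as $\|x\|_2\to\infty$. Hence $|1-\Psi|$ is strictly larger at some point than at all of $0,\omega_1,\dots,\omega_n$. Finally,

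$$1-\Psi(x)=\lim_{\delta\to0}\Big[\mathcal K_0-\frac1{c\delta^\gamma}\Big(\mathcal K_0-\frac1n\sum_j\mathcal K_{\delta\omega_j}\Big)\Big](\delta x).$$

For small $\delta$, the combination in brackets violates the maximum principle. $\square$
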